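# The critical block size of the greedy block Kaczmarz algorithm with interleaved row partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The VGBK algorithm of Zhang, Yin and Jiang splits the $m$ rows of a linear system into residue classes modulo a stride $s$, which is tuned in advance. We ask how large the blocks must be for this tuning to succeed whatever the order of the rows. Consider matrices with $n\ge64$ columns, unit rows and $\|A\|_F^2/\sigma_{\min}^2(A)\le K$, where $K\ge 8n$ and $m$ exceeds a constant times $(nK)^3$. The answer is then of order $nK$ rows, up to a factor $\ln\ln(nK)$. Above this size, a large sieve argument shows that most strides without small prime factors give the convergence rate of the randomized Kaczmarz method, up to a constant. Below it, we construct one matrix on which every stride, for a suitable right-hand side, gains only a constant factor per pass through all the rows. We also show that an iteration count independent of $m$ cannot be guaranteed if the algorithm always starts at the first block.

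**Keywords:** linear system; greedy block Kaczmarz method; row partitioning; large sieve; lower bound

**Mathematics Subject Classification:** 65F10, 65F20, 11N35

## 1. Introduction

Row-action methods solve a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n}, \tag{1.1}$$

by reading a few equations at a time. Their prototype is the Kaczmarz algorithm [1]. Its randomized version [2] contracts the expected squared error by the factor $1-\kappa_F^{-2}$ per step, where $\kappa_F=\|A\|_F/\sigma_{\min}(A)$. The number of steps therefore does not grow with $m$ when $\kappa_F$ stays bounded. The greedy block methods of [3–5] are deterministic, but they inspect all $m$ residuals at every step.

Zhang, Yin and Jiang [6] avoid this expense by confining the greedy search to one block of rows at a time. Their VGBK algorithm is run with the *interleaved partition*

$$\tau_{s,j}=\{i\in[m]: i\equiv j \pmod s\},\qquad j=1,\dots,s, \tag{1.2}$$

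and the *stride* $s$ is chosen by experiment. The rationale is that each block should behave like a small copy of $A$. The choice of partition is left there as future work.

Much is known when the rows can be rearranged freely. Needell and Tropp [7] analyze block Kaczmarz methods through row pavings. Oswald and Zhou [8] study the benefits of reordering, and random blocks are governed by matrix Chernoff bounds [9]. Worst-case bounds for cyclic single-row methods are given in [10,11]. Partition (1.2) is much more rigid, since it keeps the given row order and has one free parameter. It is the systematic sampling of survey statistics [12], and it is also used in ordered-subset image reconstruction [13]. A periodic row order can clearly defeat a particular stride. We have found no work on the following question.

> *Can one row order defeat all strides at once? How large must the blocks be before a good stride is certain to exist?*

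In this work, we answer the question up to a doubly logarithmic factor for sufficiently tall systems. Assume unit rows and $\kappa_F^2\le K$.

- Let $B$ exceed a large constant times $nK\ln\ln(nK)$, and let $m\ge B^{2+\epsilon}$. Then most strides near $m/B$ with no prime factor up to $B$ give the randomized rate up to a constant. This holds at the end of every sweep, and at every iteration with high probability if the starting block is random (Theorem 1).
- If $n\ge64$ and $m\ge K\ge8n$, there is one matrix that defeats every stride $s\ge24$ with $m/s\le nK/1536$. For each of them, some right-hand side has asymptotic contraction factor at least $1/4$ per sweep (Theorem 2).
- If the first block is always used first, no fixed block size guarantees an iteration count independent of $m$, even for $n=4$ (Theorem 3).

For well-conditioned matrices, $K$ is of order $n$. The critical size is then about $n^2$, whereas random blocks need only $O(n\ln n)$ rows.

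Throughout, $a_i^T\ne0$ is the $i$th row of $A$, $A_\tau$ is the submatrix of the rows in $\tau$, and $[m]=\{1,\dots,m\}$. The smallest nonzero singular value is $\sigma_{\min}$, and $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. We write $x_*=A^\dagger b$ and $e_k=x_k-x_*$. A *sweep* consists of $s$ consecutive iterations. Euler's function is $\varphi$.

The paper is organized as follows. Section 2 recalls the algorithm and the number-theoretic tools. Section 3 treats blocks above the critical size. Section 4 gives the worst-case examples and the resulting complexity, and Section 5 concludes.

## 2. The VGBK algorithm and auxiliary results

### 2.1. The VGBK algorithm

Algorithm 1 is the method of [6] with partition (1.2) and $x_0=0$. We allow any starting block $j_0$; the original method has $j_0=1$. We also skip a block whose residual vanishes, since the update is undefined there.

**Algorithm 1** (VGBK). *Input:* $A$, $b$, $\alpha\in(0,1]$, $s\in[m]$, $j_0\in[s]$. For $k=0,1,\dots$:

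1. Let $\tau=\tau_{s,j}$ with $j\equiv j_0+k\pmod s$, and compute $r_i=b_i-a_i^Tx_k$ for $i\in\tau$.
2. If all $r_i$ vanish, set $x_{k+1}=x_k$ and go to the next $k$.
3. Let $\mathcal I_k$ be the set of $i\in\tau$ with $r_i^2/\|a_i\|_2^2\ge\alpha\max_{l\in\tau}r_l^2/\|a_l\|_2^2$.
4. Set $g_k=\sum_{i\in\mathcal I_k}r_ia_i$ and $x_{k+1}=x_k+\|g_k\|_2^{-2}\big(\sum_{i\in\mathcal I_k}r_i^2\big)g_k$.

By [6, Theorem 4 and Remark 3], one step multiplies the squared error by at most

$$1-\alpha\,\omega_k\,\frac{\sigma_{\min}^2(A_\tau)}{\|A_\tau\|_F^2},$$

where $\omega_k$ is the fraction of $\|e_k\|_2^2$ lying in the row space of $A_\tau$. This is comparable to the randomized rate when the block resembles $A$. We make that precise by calling $\tau=\tau_{s,j}$ *balanced* if

$$\tfrac12A^TA\preceq s\,A_\tau^TA_\tau\preceq\tfrac32A^TA. \tag{2.1}$$

**Lemma 1.** *Every step of Algorithm 1 satisfies $\|e_{k+1}\|_2\le\|e_k\|_2$. If the working block is balanced, then*

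$$\|e_{k+1}\|_2^2\le\Big(1-\frac1{3\kappa_F^2}\Big)\|e_k\|_2^2 .$$

*Proof.* Suppose that the step is not skipped. Since $g_k^Te_k=-\sum_{i\in\mathcal I_k}r_i^2$, it projects $e_k$ orthogonally onto $g_k^\perp$. By the Cauchy–Schwarz inequality,

$$\|e_k\|_2^2-\|e_{k+1}\|_2^2=\frac{\big(\sum_{i\in\mathcal I_k}r_i^2\big)^2}{\|g_k\|_2^2}\ge\frac{\sum_{i\in\mathcal I_k}r_i^2}{\sum_{i\in\mathcal I_k}\|a_i\|_2^2}\ge\frac{\|A_\tau e_k\|_2^2}{\|A_\tau\|_F^2}.$$

The last inequality compares two weighted means of $r_i^2/\|a_i\|_2^2$, and $\mathcal I_k$ contains the largest of these values. The resulting bound also holds for a skipped step.

For a balanced block, (2.1) and its trace bound the last quotient below by $\|Ae_k\|_2^2/(3\|A\|_F^2)$. Finally, $e_k$ lies in the row space of $A$, so $\|Ae_k\|_2\ge\sigma_{\min}(A)\|e_k\|_2$. □

### 2.2. Three results from sieve theory

Write $E(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Call a positive integer *$y$-rough* if it has no prime factor at most $y$. We use the following published results.

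**(S1) The large sieve** [14]. If the points $\theta_\nu$ are at mutual distance at least $\eta$ modulo 1, then for all complex $f_1,\dots,f_m$,

$$\sum_\nu\Big|\sum_{i=1}^mf_iE(i\theta_\nu)\Big|^2\le(m+\eta^{-1})\sum_{i=1}^m|f_i|^2 .$$

**(S2) The Brun–Titchmarsh sieve bound** [15, Chapter 3]. Let $H\ge4$. An arithmetic progression with difference $q$ and at most $H+1$ terms contains $O\big(qH/(\varphi(q)\ln H)\big)$ integers that are $\sqrt H$-rough. The implied constant is absolute. We also use the standard bound $q/\varphi(q)=O(\ln\ln(q+16))$.

**(S3) The number of rough integers** [16, Chapter III.6]. Uniformly for $x\ge y\ge2$, the number of $y$-rough integers up to $x$ is

$$\frac{x\,\varpi(\ln x/\ln y)-y}{\ln y}+O\Big(\frac{x}{\ln^2y}\Big).$$

Here $\varpi$ is Buchstab's function, which is $1$-Lipschitz on $[1,\infty)$ and takes values in $[1/2,1]$. Consequently, if $y$ is large enough and $S\ge2y$, the interval $(S/2,S]$ contains at least $S/(5\ln y)$ integers that are $y$-rough.

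## 3. Blocks above the critical size

Some restriction on the stride is needed to obtain balanced blocks. For example, if the rows alternate between two orthogonal vectors, every even stride gives blocks of rank one. We therefore use strides without small prime factors.

Let $A=U\Sigma V^T$ be the compact singular value decomposition, and let $u_i^T$ be the rows of $U$. The numbers $\|u_i\|_2^2$ are the leverage scores of $A$. The relevant parameter is

$$L(A)=m\sum_{i=1}^m\|u_i\|_2^4 .$$

It does not depend on the row order. If the rows have unit norm, then $\|u_i\|_2^2\le\sigma_{\min}^{-2}(A)=\kappa_F^2/m$. Since $\sum_i\|u_i\|_2^2\le n$, in that case

$$L(A)\le n\kappa_F^2. \tag{3.1}$$

**Theorem 1.** *For each $\epsilon\in(0,1]$ there are constants $B_\epsilon$ and $C_\epsilon$ with the following property. Let $A\in\mathbb R^{m\times n}$ have no zero rows, and suppose that*

$$B\ge B_\epsilon,\qquad m\ge B^{2+\epsilon},\qquad S=m/B,\qquad B\le y\le S/2 .$$

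*Let $\mathcal S$ be the set of $y$-rough integers in $(S/2,S]$, which is nonempty. Choose $s$ uniformly from $\mathcal S$ and then $j_0$ uniformly from $[s]$. Put*

$$\delta=C_\epsilon\,\frac{L(A)\ln\ln y}{B}.$$

*(i) The block $\tau_{s,j_0}$ is balanced with probability at least $1-\delta$.*

*(ii) With probability at least $1-2\delta$, Algorithm 1 satisfies*

$$\|e_k\|_2^2\le\exp\Big(-\frac{k}{6\kappa_F^2}\Big)\|e_0\|_2^2 \tag{3.2}$$

*for all $k\ge0$, all $\alpha\in(0,1]$ and all consistent right-hand sides.*

*(iii) For at least a fraction $1-2\delta$ of the strides in $\mathcal S$, inequality (3.2) holds for every starting block, every $\alpha$ and every consistent right-hand side whenever $k$ is a multiple of $s$.*

These strides have average block size $m/s\in[B,2B)$. The choice $y=B$ makes $\delta$ independent of $m$. The choice $y=S/2$ makes $\mathcal S$ the set of primes in $(S/2,S]$.

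The proof rests on the fact that the fractions $a/s$ do not cluster. The next lemma follows the approach of Wolke's large sieve for prime moduli [17]. Using rough moduli makes the loss depend on $y$ rather than on $m$.

**Lemma 2.** *Under the assumptions of Theorem 1, for every real $\theta$, the number of pairs $(s,a)$ with*

$$s\in\mathcal S,\qquad 1\le a\le s-1,\qquad |a/s-\theta|\le1/m$$

*is $O_\epsilon\big(S\ln\ln y/(B\ln y)\big)$.*

*Proof.* Such a pair satisfies $|s\theta-a|\le1/B$, so $s$ determines $a$. Put $H=y^{\epsilon/4}$. We have $H\ge4$ if $B_\epsilon$ is large. Since $B\le S^{1/(1+\epsilon)}$, $y\le S$ and $1/(1+\epsilon)\le1-\epsilon/2$, we also have $BH^2\le S$.

By Dirichlet's approximation theorem,

$$\theta=\frac pq+\beta,\qquad \gcd(p,q)=1,\qquad 1\le q\le BH,\qquad|\beta|\le\frac1{qBH}.$$

To each pair attach the integer $\nu=qa-ps$. It determines $s$ modulo $q$, and

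$$|q\beta s-\nu|=q\,|s\theta-a|\le q/B. \tag{3.3}$$

We claim that the strides being counted lie in at most $8S/(BH)$ progressions with difference $q$ and at most $H+1$ terms.

*Case 1: $q\ge B/2$.* Since $qH\le S$, we can cover $(S/2,S]$ by at most $3S/(2qH)$ intervals of length $qH$. On each interval, $q\beta s$ varies by at most $q/B$. By (3.3), $\nu$ takes at most $3q/B+1\le5q/B$ values there. Each value gives one progression, and the claim follows.

*Case 2: $q<B/2$.* If $\nu=0$, then $q$ divides $s$. As $s$ is $y$-rough and $q<y$, this forces $q=1$. Then $a/s=p$ is an integer, which is impossible.

Thus $\nu\ne0$. If any pair exists, (3.3) shows that $\beta\neq0$, that $\nu$ has the sign of $\beta$, and that $|\nu|\le2q|\beta|S$. So there are at most $2q|\beta|S$ possible values of $\nu$.

For each of them, (3.3) confines $s$ to an interval of length $2/(B|\beta|)\ge2qH$. This interval is covered by at most $3/(B|\beta|qH)$ intervals of length $qH$, each of which gives one progression. The total is at most $6S/(BH)$, which proves the claim.

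Every $s\in\mathcal S$ is $\sqrt H$-rough, and $q\le y^2$. By (S2), each progression contains $O_\epsilon(H\ln\ln y/\ln y)$ elements of $\mathcal S$. Multiplying by the number of progressions proves the lemma. □

*Proof of Theorem 1.* As in the analysis of sparse subspace embeddings [18], we estimate a second moment in the Frobenius norm. Define

$$G_{s,j}=s\sum_{i\in\tau_{s,j}}u_iu_i^T,\qquad F(\theta)=\sum_{i=1}^mu_iu_i^TE(i\theta).$$

Since $sA_\tau^TA_\tau=V\Sigma G_{s,j}\Sigma V^T$ for $\tau=\tau_{s,j}$, this block is balanced whenever $\|G_{s,j}-I\|_F\le1/2$.

We have $F(0)=I$ and $G_{s,j}=\sum_{a=0}^{s-1}F(a/s)E(-aj/s)$. Parseval's identity gives

$$\frac1s\sum_{j=1}^s\|G_{s,j}-I\|_F^2=\sum_{a=1}^{s-1}\|F(a/s)\|_F^2. \tag{3.4}$$

Divide $\mathbb R/\mathbb Z$ into $m$ equal half-open arcs. Let $D$ be the largest number of pairs $(s,a)$, with $s\in\mathcal S$ and $1\le a<s$, whose fractions lie in one arc. Color the arcs with three colors so that neighboring arcs differ. The pairs can then be split into $3D$ families, within each of which the fractions are at mutual distance at least $1/m$.

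Applying (S1) to each family and each matrix entry yields

$$\sum_{s\in\mathcal S}\sum_{a=1}^{s-1}\|F(a/s)\|_F^2\le3D\cdot2m\sum_{i=1}^m\|u_i\|_2^4=6D\,L(A).$$

Lemma 2 bounds $D$, and (S3) gives $|\mathcal S|\ge S/(5\ln y)$. Together with (3.4), this shows that

$$\mathbb E\,\|G_{s,j_0}-I\|_F^2\le\frac{6D\,L(A)}{|\mathcal S|}=O_\epsilon\Big(\frac{L(A)\ln\ln y}{B}\Big).$$

Markov's inequality proves (i).

Let $\delta_s$ be the fraction of unbalanced blocks for the stride $s$, so that $\mathbb E\,\delta_s\le\delta$. By Lemma 1, (3.2) holds whenever at least half of the first $k$ working blocks are balanced. Markov's inequality gives $\mathbb P(\delta_s>1/2)\le2\delta$, which proves (iii).

For (ii), we use the maximal ergodic inequality [19]. For a measure-preserving map and an integrable $f\ge0$, the set where some initial orbit average of $f$ exceeds $\lambda$ has measure at most $\lambda^{-1}\int f$. Apply it with $\lambda=1/2$ to the shift $j\mapsto j+1$ on $\mathbb Z/s\mathbb Z$ and the indicator of the unbalanced blocks.

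For all but a fraction $2\delta_s$ of the starting blocks, at least half of the first $k$ blocks are then balanced for every $k$. Averaging over $s$ proves (ii). □

**Remark 1.** *A balanced block has the same row space as $A$, so $\omega_k=1$. It also satisfies $\sigma_{\min}^2(A_\tau)/\|A_\tau\|_F^2\ge1/(3\kappa_F^2)$. Up to the factor 3, this is the condition assumed in [6, Remark 3]. For unit rows and $\kappa_F^2\le K$, (3.1) shows that $\delta$ is small when $y=B$ is a large multiple of $nK\ln\ln(nK)$.*

## 4. Worst-case examples

In this section, we show that the size $nK$ cannot be lowered by more than a constant factor. We then examine the starting block and determine the cost of the optimally tuned algorithm.

### 4.1. One matrix that defeats all small blocks

We say that $s$ *separates* two sets of integers if their residues modulo $s$ lie in two disjoint cyclic intervals, each of length at most $s/2$. Translating both sets by the same integer preserves this property.

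The construction uses nearly periodic sets whose periods differ slightly. For every stride in a given range, one of the periods is almost a multiple of that stride.

**Lemma 3.** *Let $N$ and $\ell$ be positive integers. There are pairwise disjoint sets*

$$X_1,Y_1,\dots,X_{8N},Y_{8N}\subset\{0,\dots,32N^2\ell-1\},$$

*each of size $N\ell$, such that every integer $s\in[4\ell,8\ell]$ separates some pair $(X_c,Y_c)$. If $N=1$, this holds for every $s\ge4\ell$.*

*Proof.* Put $P=32N\ell$. For $c\in[8N]$ and $0\le t<N$, define

$$z_{c,t}=tP+3\ell(c-1)+\lfloor tc\ell/N\rfloor,$$

and let

$$X_c=\bigcup_{t=0}^{N-1}\big(z_{c,t}+\{0,\dots,\ell-1\}\big),\qquad Y_c=X_c+2\ell .$$

We have $z_{1,t}\ge tP$, $z_{c+1,t}\ge z_{c,t}+3\ell$ and $z_{8N,t}+3\ell\le(t+1)P$. Hence the sets are disjoint and have the stated size and range.

Given $s\in[4\ell,8\ell]$, choose $h\in[s]$ such that $s$ divides $P+h$. Put $c=\lceil hN/\ell\rceil\in[8N]$ and $\gamma=c\ell/N-h\in[0,\ell/N)$. Then

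$$z_{c,t}=3\ell(c-1)+t(P+h)+\lfloor t\gamma\rfloor,\qquad0\le\lfloor t\gamma\rfloor\le\ell-1 .$$

Modulo $s$, it follows that

$$X_c\subset3\ell(c-1)+\{0,\dots,2\ell-1\},\qquad Y_c\subset3\ell(c-1)+\{2\ell,\dots,4\ell-1\}.$$

These intervals are disjoint and have length at most $s/2$, because $s\ge4\ell$. If $N=1$, only $t=0$ occurs, and the inclusions hold for every $s$ and $c$. □

**Theorem 2.** *Let $n\ge64$ and $m\ge K\ge8n$. There is a matrix $A\in\mathbb R^{m\times n}$ with unit rows, full column rank, $\kappa_F^2\le K$ and $\kappa(A)^2\le3K/n$, such that the following holds for every stride*

$$s\ge24\max\Big\{1,\frac{64m}{nK}\Big\}. \tag{4.1}$$

*(i) No block $A_{\tau_{s,j}}$ has full column rank.*

*(ii) There is a consistent right-hand side, depending on $s$, for which $e_0\neq0$ and*

$$\|e_k\|_2\ge\frac1{16}\,4^{-k/s}\,\|e_0\|_2$$

*for all $k\ge0$, every $\alpha\in(0,1]$ and every starting block.*

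*Proof.* Let $N\ge1$ be the largest power of two not exceeding $\min\{n/64,m/K\}$, and put $\ell=\lceil2m/(NK)\rceil$. Then

$$\frac{2m}K\le N\ell\le\frac{3m}K,$$

and every stride in (4.1) satisfies $s\ge4\ell$.

Apply Lemma 3 with the parameters $(N/2^d,\,2^d\ell)$ for $d=0,\dots,\log_2N$. Place the resulting index ranges one after another at the beginning of $[m]$. Their total length is less than

$$64N^2\ell\le3nm/K\le m/2 .$$

We obtain fewer than $16N$ pairs of sets. All the sets are disjoint and have size $N\ell$. The stride ranges $[2^{d+2}\ell,2^{d+3}\ell]$ join up, and the last value of $d$ covers all larger strides. Thus every $s\ge4\ell$ separates at least one pair.

Assign mutually orthogonal planes in $\mathbb R^n$ to the pairs. They occupy fewer than $32N\le n/2$ dimensions. In the plane of a pair $(X,Y)$, choose unit vectors $u,v$ with $u^Tv=1/2$, and set

$$a_i=u\quad(i\in X),\qquad a_i=v\quad(i\in Y).$$

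At least $m/2$ rows remain. Fill them as evenly as possible with the vectors of an orthonormal basis of the orthogonal complement of all the planes.

On each plane, $A^TA$ has eigenvalues $N\ell/2$ and $3N\ell/2$. Its other eigenvalues lie between $\lfloor m/(2n)\rfloor$ and $\lceil2m/n\rceil$. So all eigenvalues lie in $[m/K,\,3m/n]$, which gives the stated rank and condition numbers.

Now fix $s\ge4\ell$ and a pair that it separates, with plane $\Pi$ and vectors $u,v$. The blocks containing $u$ lie in a cyclic interval $\mathcal J_u$, and those containing $v$ lie in a disjoint cyclic interval $\mathcal J_v$. All other rows are orthogonal to $\Pi$. No block contains both $u$ and $v$, which proves (i).

For (ii), take a nonzero $x_*\in\Pi$ orthogonal to $u$, and let $b=Ax_*$. If $e_k\in\Pi$, the rows of the working block with nonzero residual are all copies of one vector, $u$ or $v$. The step therefore either leaves $e_k$ unchanged or projects it onto $u^\perp$ or $v^\perp$.

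By induction, the error stays in $\Pi$. The nontrivial steps alternate between $v$ and $u$, beginning with $v$, and each halves the error norm.

At most one nontrivial step uses $v$ during each passage through $\mathcal J_v$. The first $k$ iterations meet at most $k/s+2$ such passages. They therefore contain at most $2k/s+4$ nontrivial steps, which proves (ii). □

**Remark 2.** *For $K=8n$, the matrix has $\kappa(A)<5$, and it defeats all strides $s\ge24$ with $m/s\le n^2/192$. By contrast, for any matrix with unit rows and $\kappa_F^2\le K$, a uniformly random block of $O(K\ln n)$ rows is balanced with high probability [9]. Tuning the stride thus requires blocks larger by a factor of order at least $n/\ln n$. This does not conflict with the Gaussian experiments in [6], where the row order is already random.*

**Remark 3.** *The obstruction also affects other right-hand sides and other update rules. Since $\mathcal J_u$ has length at most $s/2$, for at least a quarter of the starting blocks the first $\lfloor s/4\rfloor$ blocks avoid $u$. All their rows are then orthogonal to a unit vector $z\in\Pi\cap v^\perp$. Hence every $x$ in the span of these rows satisfies $\|x-x_*\|_2\ge|z^Tx_*|$, whatever $x_*$ is. This applies to exact block projections and to momentum variants started at zero.*

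### 4.2. The role of the starting block

Theorem 1(ii) gives an iteration count independent of $m$, but it uses a random starting block. The next example shows that the original choice $j_0=1$ has no such guarantee. It uses the classical device of making all the numbers $E(t\ln h)$, $h\le B$, close to 1 simultaneously.

**Theorem 3.** *For every $B\ge1$ there is $c_B>0$ such that the following holds for all sufficiently large $m$. There is a consistent system with $A\in\mathbb R^{m\times4}$, unit rows, $\kappa(A)\le2$ and $x_*\ne0$, on which Algorithm 1 with $j_0=1$ satisfies*

$$\|e_k\|_2\ge\tfrac12\|e_0\|_2\qquad(0\le k\le c_Bm)$$

*for every $\alpha\in(0,1]$ and every stride $s\ge m/B$.*

*Proof.* Number the rows from $0$ to $m-1$, and let $f_1,\dots,f_4$ be the canonical basis of $\mathbb R^4$. Fix a large absolute constant $t_0$. By Dirichlet's theorem on simultaneous approximation, there is $t\ge t_0$, depending only on $B$, such that $t\ln h$ is within $1/20$ of an integer for every integer $1\le h\le B$.

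Put $T=\lfloor m/(20Bt)\rfloor$. Set $a_i=f_1$ for $i<T$. For $i\ge T$, set $a_i=f_c$ if the fractional part of $t\ln i$ lies in $[(c-1)/4,c/4)$.

The vectors $f_c$ are thus assigned cyclically to the intervals $[e^{\nu/(4t)},e^{(\nu+1)/(4t)})$, $\nu\in\mathbb Z$. These intervals have increasing lengths, and those meeting $[1,m)$ have length $O(m/t)$. Each $f_c$ therefore occurs $m/4+O(m/t+t\ln m)$ times. For large $t_0$ and $m$, this gives full column rank and $\kappa(A)\le2$.

Let $s\ge m/B$, so that $s\ge T$. The first $T$ blocks consist of rows $j+hs$ with $0\le j<T$ and $0\le h<B$. The rows with $h=0$ equal $f_1$. For $h\ge1$,

$$t\ln(j+hs)=t\ln s+t\ln h+t\ln\Big(1+\frac j{hs}\Big),$$

and the last term lies in $[0,1/20]$. Modulo 1, all these values lie in one arc of length $3/20$, which meets at most two of the four quarter arcs.

Hence the first $T$ blocks together omit some $f_c$. For $x_*=(1,1,1,1)^T$, the corresponding coordinate of $x_k$ stays zero for $k\le T$. Thus $\|e_k\|_2\ge1=\|e_0\|_2/2$, and we may take $c_B=1/(40Bt)$. □

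### 4.3. Complexity of the optimally tuned algorithm

One iteration reads $m/s$ rows on average, at a cost of $O(n)$ operations per row. Fix $\alpha$ and $j_0=1$. Let $\rho(A,s)$ be the supremum of $\limsup_k\|e_k\|_2^{1/k}$ over consistent right-hand sides, and define

$$W(A)=\min_{s\in[m]}\frac{m/s}{\ln(1/\rho(A,s))}.$$

This is the asymptotic number of rows read per reduction of the error by the factor $\exp(-1)$, for the best stride.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $n\ge66$, $K\ge16n$, $m\ge C(nK)^3$ and every $\alpha\in(0,1]$,*

$$c\,nK^2\le\sup_AW(A)\le C\,nK^2\ln\ln(nK).$$

*The supremum is over all $A\in\mathbb R^{m\times n}$ with unit rows and $\kappa_F^2\le K$.*

*Proof.* Apply Theorem 1 with $\epsilon=1/2$ and $y=B=C_1nK\ln\ln(nK)$. For a large absolute constant $C_1$, (3.1) gives $\delta\le1/4$. The size conditions hold if $C$ is large enough. By part (iii), some stride has $m/s<2B$ and $\ln(1/\rho(A,s))\ge1/(12K)$. This proves the upper bound.

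For the lower bound, let $A=\operatorname{diag}(A',A'')$. Here $A'$ is given by Theorem 2 with the parameters $(\lceil m/2\rceil,n-2,K/2)$. The matrix $A''$ has two columns. Its rows are copies of two unit vectors with inner product $1-5/K$, each occurring at least $m/5$ times. Both parts have $\sigma_{\min}^2\ge m/K$, so $\kappa_F^2\le K$.

For a suitable absolute constant $C_2$, every $s\ge C_2m/(nK)$ separates one of the pairs used in $A'$. The proof of Theorem 2(ii) then gives $\rho(A,s)\ge4^{-1/s}$. The cost of such a stride is at least $m/\ln4\ge c\,nK^2$.

For smaller $s$, take a nonzero $x_*$ in the plane of $A''$, orthogonal to one of its two row vectors. At every step, the error is orthogonal to one of these vectors. The step either leaves it unchanged or projects it along the other vector, multiplying its norm by $1-5/K$. Hence $\rho(A,s)\ge1-5/K$. Since $m/s>nK/C_2$, the cost is again at least $c\,nK^2$. □

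## 5. Conclusions

For sufficiently tall systems with unit rows, the interleaved partition has a critical block size of order $n\kappa_F^2$, up to a doubly logarithmic factor. Above it, a random rough stride and a random starting block give the randomized Kaczmarz rate up to a constant, for every row order. Below it, one row order can force every stride to spend a constant fraction of a sweep on each digit. Even with the best stride, the worst-case cost is of order $nK^2$ rows per digit, up to the same factor, compared with $O(K)$ for the randomized Kaczmarz method.

Two questions remain open. We do not know whether the doubly logarithmic factor is necessary. We also have no counterpart of Theorem 1 when $m$ is at most about the square of the block size, although Theorem 2 applies in that range.
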